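# Asymptotic Strong Control of the False Discovery Rate for Mixing Sequences with Regular Joint Tails

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Benjamini–Hochberg procedure is known to be asymptotically valid under weak dependence when it rejects a positive fraction of the hypotheses. We ask whether it is valid whatever the false nulls are. Suppose that the noise is $\beta$-mixing at rate $k^{-3-\delta}$, has summable tail covariances, possesses tail copulas and satisfies a non-degeneracy condition. We prove that the false discovery rate (FDR) is then at most $(1-a)\alpha+o(1)$, where $a$ is the proportion of false nulls, uniformly in the number, positions and strengths of the signals. Negative dependence and clustered extremes are allowed. None of the last three conditions can be dropped, and mixing alone allows the FDR to tend to one along a subsequence. Nevertheless, for every stationary $\beta$-mixing sequence of null $p$-values, the logarithmic average of the FDR over the number of tests is asymptotically at most $\alpha+O(\alpha^{6/5})$ under the complete null, and at most $\alpha\log(1/\alpha)+O(\alpha)$ with arbitrary false nulls. Both leading terms are sharp.

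*Key words:* absolute regularity, false discovery rate, multiple testing, regular variation, Simes test, time series

## 1. Introduction and motivation

The procedure of Benjamini & Hochberg (1995), henceforth BH, is routinely applied to dependent test statistics. A common justification is that weak dependence needs no correction when the tests are many. Farcomeni (2007) developed this idea for ordered statistics under mixing or association.

His argument works when the rejection threshold has a positive limit, so that a law of large numbers governs the false rejections. Whether this happens depends on the unknown signal. It does not happen under the complete null, with sparse signals, or below the critical signal strength of Chi (2007). What one wants is *strong* control: a guarantee that makes assumptions on the noise and holds for all signals.

We prove such a guarantee for sequences that mix at a polynomial rate and satisfy two tail conditions and a non-degeneracy condition (theorem 1). The reason it holds is simple. When rejections are few, only the joint tails of the noise matter. If these tails have a limit, the limit is homogeneous, and homogeneity implies the positive regression property that BH needs, whatever the signs of the correlations.

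We then study what mixing gives by itself. It does not give control along all numbers of tests (theorem 2). For stationary sequences it does give control, to first order in $\alpha$ and under the complete null, on logarithmic average over the number of tests (theorem 3). This last result needs no mixing rate and no tail condition.

Section 1.1 reviews earlier work and section 2 introduces the assumptions. Section 3 contains the main results and some applications, and section 4 treats the plug-in method. The longer proofs are in the appendices.

### 1.1. Background

Let $p_1,\dots,p_m$ be $p$-values and $\mathcal H_0$ the set of true nulls. Put $\pi=1-a=|\mathcal H_0|/m$ and
$$N(t)=\sum_{i\le m}1\{p_i\le t\},\qquad V(t)=\sum_{i\in\mathcal H_0}1\{p_i\le t\},\qquad t_k=\alpha k/m .$$
At level $\alpha\in(0,1)$, BH finds $R=\max\{0\le k\le m:N(t_k)\ge k\}$ and rejects the $R$ hypotheses with $p_i\le t_R$. The false discovery proportion is $\mathrm{FDP}=V(t_R)/\max(R,1)$, and $\mathrm{FDR}_m=E(\mathrm{FDP})$. Under the complete null, $\mathrm{FDR}_m$ is the size of the test of Simes (1986).

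#### 1.1.1. Dependent test statistics

Benjamini & Yekutieli (2001) prove that $\mathrm{FDR}_m\le\pi\alpha$ under positive regression dependence. Under arbitrary dependence a factor $\sum_{k\le m}1/k$ appears, as Hommel (1983) had shown for the Simes test. Su (2018) obtains the bound $\alpha+\alpha\log(1/\alpha)$ from positive dependence among the true nulls alone. Nguyen & Fithian (2025) modify BH to obtain exact control under a known dependency graph.

For Gaussian statistics, Dobriban (2026) and Lei (2026) show that BH can exceed its level. Shang & Guo (2026) and Wei (2026) give Gaussian bounds that are free of $m$ and uniform in the means, but larger than $\alpha$. Their correlation classes are wider than the Gaussian case of ours.

The asymptotic results of Storey *et al.* (2004) and Farcomeni (2007) concern thresholds that stay away from zero. Wu (2008) also treats vanishing thresholds, for $p$-values that are independent given the states of the hypotheses.

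The closest work on few rejections is Clarke & Hall (2009). They show that the null exceedances of light-tailed moving averages behave as under independence, whereas polynomial tails produce clusters that invalidate this approximation. Under our conditions such clusters do not harm the FDR bound.

## 2. Assumptions on the dependence

### 2.1. Noise and signals

The noise is a sequence $U_1,U_2,\dots$ of variables that are uniform on $(0,1)$. A *tail set* is a set $A=(0,l)\cup(1-r,1)$ with $l,r\ge0$, up to endpoints, and $|A|$ is its length. Fix $w\in[0,1]$ and let
$$\psi_0(u)=\min\{u/w,\ (1-u)/(1-w)\},$$
where division by zero gives $\infty$.

**Definition 1 (Configuration)**
*A configuration of size $m$ consists of a set $\mathcal H_0\subseteq\{1,\dots,m\}$ and functions $\psi_1,\dots,\psi_m:(0,1)\to[0,1]$. Every set $\{\psi_i\le t\}$ must be a tail set, and $\psi_i=\psi_0$ for $i\in\mathcal H_0$. The $p$-values are $p_i=\psi_i(U_i)$.*

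For example, let $X_i=\mu_i+\varepsilon_i$, where $\varepsilon_i$ has a known, continuous and strictly increasing distribution function $\Phi_i$. Put $U_i=1-\Phi_i(\varepsilon_i)$ and test $\mu_i=0$. Every $\mu\in\mathbb R^m$ gives a configuration, with $w=1$ for right-sided tests and $w=1/2$ for equal-tailed tests. Random signals independent of the noise are covered by conditioning.

### 2.2. Mixing

**Definition 2 ($\beta$-mixing)**
*The coefficient $\beta(k)$ is the supremum over $j$ of the total variation distance between the joint law of $(U_i)_{i\le j}$ and $(U_i)_{i\ge j+k}$ and the product of their laws. The sequence is $\beta$-mixing if $\beta(k)\to0$.*

The joint law of $n$ blocks at mutual distances at least $k$ is then within $n\beta(k)$ of the product law. Also, one of two such blocks has a copy that is independent of the other block and equals the original with probability at least $1-\beta(k)$ (Berbee, 1979).

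### 2.3. Joint tails

Write $U_{i,1}=U_i$ and $U_{i,2}=1-U_i$.

**Definition 3 (Tail copulas)**
*The noise has tail copulas if, for every finite non-empty $J\subset\{0,1,\dots\}\times\{1,2\}$ and every $x\in[0,\infty)^J$,*
$$t^{-1}\Pr\{U_{i+j,s}\le t\,x_{j,s}\text{ for all }(j,s)\in J\}\tag{1}$$
*converges as $t\downarrow0$, uniformly in $i$.*

The values of the limits are unrestricted. Stationary sequences with asymptotically independent extremes have tail copulas. So do stationary, regularly varying series with continuous symmetric margins (see Basrak & Segers, 2009; Kulik & Soulier, 2020).

## 3. Asymptotic strong control of the FDR

We use the following conditions, which do not include stationarity.

1. $\beta(k)=O(k^{-3-\delta})$ for some $\delta>0$.
2. There is a summable sequence $c_k\ge0$ such that, for $i\ne j$ and all tail sets $A,B$,
$$\Pr(U_i\in A,\ U_j\in B)\le|A||B|+c_{|i-j|}(|A|+|B|).$$
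3. The noise has tail copulas.
4. For every $t\in(0,1)$,
$$v(t):=\inf_iE\operatorname{var}\big(1\{\psi_0(U_i)\le t\}\mid U_j,\ j\ne i\big)>0 .$$

The rate in condition 1 is the one in condition 2 of Farcomeni (2007), imposed here on a stronger mixing coefficient. Conditions 1 and 2 are automatic under finite-range dependence. Condition 4 says that the outcome of a null test cannot be deduced from the rest of the noise.

**Theorem 1**
*Assume conditions 1–4. For every $\alpha\in(0,1)$, BH satisfies*
$$\limsup_{m\to\infty}\ \sup\{\mathrm{FDR}_m-(1-a)\alpha\}\le0,$$
*where the supremum is over all configurations of size $m$.*

The bound is attained under independence. The proof is in appendix A.

It would not suffice to bound the contributions of few and of many rejections by $\pi\alpha$ each. Near the critical signal strength both can have substantial probability, and this would give $2\pi\alpha$. We bound each contribution by $\pi\alpha$ times its own probability. Condition 4 is needed at this step.

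The proof also allows the law of the noise to vary with $m$, provided that the conditions hold uniformly. It uses condition 4 only for $i\in\mathcal H_0$.

### 3.1. Mixing without regular tails

None of conditions 2–4 can be deleted from theorem 1.

**Theorem 2**
*Let $w=1$.*

*(a) For every $\alpha\in(0,1)$ and integer $D\ge2$ there is a stationary, associated, $(D-1)$-dependent noise satisfying conditions 1, 2 and 4 such that, under the complete null,*
$$\limsup_m\mathrm{FDR}_m\ge1-\exp\Big(-\alpha-\frac\alpha2\sum_{k=2}^D\frac1k\Big).$$

*(b) For every positive sequence $b_k$ there is a stationary, associated noise with $\beta(k)\le b_k$, satisfying conditions 1, 3 and 4, such that under the complete null $\limsup_m\mathrm{FDR}_m=1$ for all $\alpha\in(0,1)$.*

*(c) There is a 2-dependent noise satisfying conditions 1–3 for which the conclusion of theorem 1 fails for all $\alpha\in(0,1)$.*

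The proof is in appendix B. With $D=2$, the bound in (a) exceeds $\alpha$ for all $\alpha\le0.3$. With geometric $b_k$, the sequence in (b) meets conditions 2–5 of Farcomeni (2007). The positive limiting threshold used in the proof of his theorem 1 is therefore an essential hypothesis.

These examples are tuned to particular values of $m$. The next result limits how often any stationary mixing sequence can behave in this way. For a sequence $x_m$, write
$$\overline{\operatorname{Av}}\,x_m=\limsup_{M\to\infty}\frac1{\log M}\sum_{m\le M}\frac{x_m}m .$$

**Theorem 3**
*There is an absolute constant $C$ with the following property. Let $q_1,q_2,\dots$ be any stationary $\beta$-mixing sequence of uniform variables, and let $\alpha\in(0,1)$.*

*(a) If all nulls are true and $p_i=q_i$, then $\overline{\operatorname{Av}}\,\mathrm{FDR}_m\le\alpha+C\alpha^{6/5}$.*

*(b) For each $m$ choose any $\mathcal H_0$, put $p_i=q_i$ for $i\in\mathcal H_0$, and let the other $p$-values be arbitrary, possibly depending on all the $q_i$. Then $\overline{\operatorname{Av}}\,\mathrm{FDR}_m\le\alpha\log(1/\alpha)+C\alpha$.*

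The proof is in appendix C. As $\alpha\to0$, independent $q_i$ attain both leading terms: see Simes (1986) for (a) and Su (2018) for (b). Thus, on logarithmic average and to first order, the worst stationary mixing sequence is no worse than an independent one. Theorem 3 gives no guarantee at a prescribed $m$, and theorem 2(b) shows that none is possible at this generality.

### 3.2. Applications

**Proposition 1**
*In the model $X_i=\mu_i+\varepsilon_i$, conditions 1–4 hold in each of the following cases.*

*(a) $(\varepsilon_i)$ is a stationary, causal and invertible ARMA process with independent, identically distributed normal or Student innovations.*

*(b) $(\varepsilon_i)$ is a concatenation of independent copies of a centred multivariate normal or Student vector with non-singular scale matrix.*

The proof is in appendix D. The Student laws may have any positive degrees of freedom, and the coefficients and correlations may have any signs. Only the marginal null distributions must be known. Case (b) describes time-course experiments with independent genes and a common dependence over time.

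## 4. Estimating the proportion of false nulls

Fix $\lambda\in(0,1)$ and let $\hat a=\{N(\lambda)/m-\lambda\}/(1-\lambda)$ be the estimator of Storey (2002). Fix $a_*\in[0,1-\alpha)$, and take $d_m\in(0,1]$ with $d_m\sqrt m\to\infty$. Round down and truncate:
$$\tilde a=\min\{a_*,\ d_m\lfloor\max(\hat a,0)/d_m\rfloor\}.$$

**Corollary 1**
*Under conditions 1–4, BH at level $\alpha/(1-\tilde a)$ has FDR at most $\alpha+o(1)$, uniformly over all configurations.*

*Proof.* We have $E\hat a\le a$, and $\operatorname{var}\hat a=O(1/m)$ by (3) below. Hence, with probability tending to one, $\tilde a$ takes one of at most two deterministic values $x$, each satisfying $x\le a+o(1)$. Each event $\{\tilde a=x\}$ has the form $\{n_1\le N(\lambda)\le n_2\}$. Apply (2) below to it at level $\alpha/(1-x)$, and add the bounds. ∎

## Appendix A

### Proof of theorem 1

We prove a stronger statement. Take any sequence of configurations, and let $\alpha=\alpha_m$ range in a compact subset of $(0,1)$. Fix $\lambda\in(0,1)$ and let $\mathcal E=\{n_1\le N(\lambda)\le n_2\}$, where $n_1,n_2$ may depend on $m$. We show that
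$$E(\mathrm{FDP};\mathcal E)\le\pi\alpha\Pr(\mathcal E)+o(1).\tag{2}$$
Theorem 1 is the case $n_1=0$, $n_2=m$.

Put $F_j(t)=\Pr(p_j\le t)$ and $G=m^{-1}\sum_jF_j$. Let $N_I$ be the count $N$ restricted to an index set $I$. Condition 2 gives
$$\operatorname{var}N_I(t)\le C_0\,EN_I(t),\qquad C_0=1+4\sum_kc_k.\tag{3}$$

#### Positive dependence in the tails

The first lemma is an asymptotic, multivariate relative of the fact that bivariate extreme value laws are stochastically increasing (Garralda Guillem, 2000). Tail homogeneity has also been used to study combination tests with $m$ fixed and $\alpha\to0$ (Gui *et al.*, 2025).

**Lemma 1**
*Assume condition 3, and fix $L,n,h$ and $x_0>0$. Let the event $D(t)$ be given by a non-decreasing Boolean function of at most $n$ indicators $1\{U_{j,s'}\le tx\}$, with $|j-i|\le L$ and $x\in[0,h]$. For $x_0\le x'\le x''\le h$, as $t\to0$,*
$$\Pr(D(t)\mid U_{i,s}\le tx'')\le\Pr(D(t)\mid U_{i,s}\le tx')+o(1),$$
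*uniformly in $i,s,x',x''$, the Boolean function and its thresholds.*

*Proof.* The ratios (1) are 1-Lipschitz in each coordinate of $x$. They therefore converge uniformly in $i$ and in bounded $x$.

Put $g(t)=\Pr(D(t)\mid U_{i,s}\le tx'')$. Expanding the Boolean function as a multilinear polynomial writes $g(t)$ as a combination of boundedly many ratios (1), with bounded coefficients. So $g(t)$ converges uniformly, and
$$g(t)=g(tx'/x'')+o(1)=\Pr(D(tx'/x'')\mid U_{i,s}\le tx')+o(1).$$
Finally, $D(tx'/x'')\subseteq D(t)$. ∎

#### Many rejections

Fix $\epsilon\in(0,1)$ and an integer $K\ge1$, and put $k_n=K(1+\epsilon)^n$. By (3) and Chebyshev's inequality,
$$\sum_{n\ge1}\Pr\{V(\alpha k_n/m)>(\pi\alpha+\epsilon)k_n\}\le\frac{C_0}{\epsilon^3K}.$$
If none of these events occurs, monotonicity gives $V(t_k)\le(\pi\alpha+3\epsilon)k$ for all $k>K$. Hence
$$E(\mathrm{FDP};R>K,\mathcal E)\le\pi\alpha\Pr(R>K,\mathcal E)+3\epsilon+C_0/(\epsilon^3K).$$
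It thus suffices to prove, for each fixed $K$, that
$$E(\mathrm{FDP};S)\le\pi\alpha\Pr(S)+o(1),\qquad S=\{R\le K\}\cap\mathcal E.\tag{4}$$

The left side is at most $\min\{\Pr(R\le K),\pi\alpha K\}$. By passing to subsequences, we may assume that $\pi\ge\eta$ and $\Pr(R\le K)\ge\eta$ for some $\eta>0$. The positive constants $c,C$ below may depend on $K$ and $\eta$.

If $k>K$ and $mG(t_k)\ge2k$, then (3) gives
$$\eta\le\Pr\{N(t_k)<k\}\le4C_0/\{mG(t_k)\}.$$
So $mG(t_k)\le2k+4C_0/\eta$ for all $K<k\le m$. By monotonicity,
$$G(t)\le Ct\qquad(\alpha/m\le t\le1).\tag{5}$$

#### Stability under deletion of a few tests

Fix $\bar t<1$ larger than $\lambda$ and all the levels $\alpha_m$.

**Lemma 2**
*We have $\operatorname{var}N(t)\ge cmt$ for $\alpha/m\le t\le\bar t$.*

*Proof.* Write $I_j=1\{p_j\le t\}$. Since $\operatorname{var}N\ge\operatorname{var}V+2\operatorname{cov}(V,N-V)$,
$$\operatorname{var}N(t)\ge\eta mt(1-t)-2\sum_{i\in\mathcal H_0}\sum_{j\ne i}\min\{tF_j(t),\beta(|i-j|)\}.$$
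Split the sum at $|i-j|=t^{-2/3}$. By (5) and condition 1, both parts are $O(mt^{4/3})$. This proves the claim for $t\le t_*$, for some $t_*>0$.

The function $v$ is continuous, because $|\sqrt{v(t)}-\sqrt{v(s)}|\le\sqrt{|t-s|}$. Thus $v\ge v_0>0$ on $[t_*,\bar t]$. For such $t$ and $i\in\mathcal H_0$, put
$$\xi_i^L=I_i-E(I_i\mid U_j,\ 0<|j-i|\le L).$$
Choose $Q\ge1$ with $4\sum_{k>Q}\beta(k)\le v_0/4$, and then $n$ with $2Qn^{-1/2}\le v_0/4$. The differences $\xi_i^{rQ}-\xi_i^{(r+1)Q}$, $1\le r\le n$, are orthogonal, and their squared norms add up to at most one. So some $L_i\le nQ$ satisfies $\|\xi_i^{L_i}-\xi_i^{L_i+Q}\|_2\le n^{-1/2}$.

Put $\xi_i=\xi_i^{L_i}$. Then $\operatorname{cov}(\xi_i,I_j)$ is:

- at least $v_0$ if $j=i$;
- zero if $0<|j-i|\le L_i$;
- at most $n^{-1/2}$ in modulus if $L_i<|j-i|\le L_i+Q$, since $\xi_i^{L_i+Q}$ is orthogonal to $I_j$;
- at most $2\beta(|j-i|-L_i)$ in modulus otherwise.

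Thus $\operatorname{cov}(\sum_{\mathcal H_0}\xi_i,N(t))\ge\eta mv_0/2$. Each $\xi_i$ is bounded and depends on a window of radius at most $nQ$, so $\operatorname{var}\sum_{\mathcal H_0}\xi_i\le Cm$. The Cauchy–Schwarz inequality gives $\operatorname{var}N(t)\ge cm$. ∎

Choose $\theta\in(1/4,1/3)$ with $\theta(3+\delta)>1$, and put $\ell=\lfloor m^\theta\rfloor$.

**Lemma 3**
*Uniformly over non-empty sets $\mathcal T\subset[\alpha m^{-1/3},\bar t]$ of at most $m$ points, and over real numbers $y_t$,*
$$\Pr\Big(\big|\max_{t\in\mathcal T}\{N(t)-y_t\}\big|\le3\ell\Big)\to0 .$$

*Proof.* We use the following consequence of proposition 2.1 and lemma A.1 (Nazarov's inequality) of Chernozhukov *et al.* (2017). Let $W$ be a sum of at most $m$ independent centred vectors of dimension at most $m$. Suppose that all coordinates of the summands are bounded by $b$ in modulus, and that $\operatorname{var}W_j=1$ for all $j$. Then, for all $x$ and $\epsilon>0$,
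$$\Pr\big(|\max_j(W_j-x_j)|\le\epsilon\big)\le C(b^2\log^7m)^{1/6}+C\epsilon\sqrt{\log m}.\tag{6}$$

Cut the indices into alternating long blocks of length $\ell$ and short blocks of length $g=\lfloor m^{1/4}\rfloor$, truncated at the two ends. Let $I$ be the union of the short blocks. Average
$$\sum_{t=2^{-j}\in[\alpha/m,1]}EN_I(t)/(mt)$$
over the $\ell+g$ translates of the partition. By (5), the average is $O(g\ell^{-1}\log m)$. So there are a translate and a constant $\gamma>0$ such that, for large $m$,
$$EN_I(t)\le m^{1-\gamma}t\qquad(\alpha/m\le t\le1).$$

Write $N(t)-mG(t)=X(t)+Y(t)$, where $X$ and $Y$ are the centred contributions of the long and the short blocks. Let $\sigma^2(t)$ be the sum of the variances of the long blocks. By (3) and lemma 2, $\operatorname{var}X(t)\ge cmt$. The covariances between different long blocks add up to $O(mg^{-2})=O(m^{1/2})$. Therefore $\sigma^2(t)\ge cmt\ge c'm^{2/3}$ on $\mathcal T$.

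Since $(m/\ell)\beta(g)\to0$, the long blocks may be treated as independent at a total variation cost of $o(1)$. The same holds, separately, for the short blocks. Bernstein's inequality and a union bound show that, with probability tending to one,
$$|Y(t)|\le C\big(\sqrt{m^{1-\gamma}t\log m}+g\log m\big)\quad\text{for all }t\in\mathcal T.$$
In that case $|Y(t)|+3\ell\le m^{-\gamma'}\sigma(t)$ for some constant $\gamma'>0$. The event in the lemma then implies
$$\Big|\max_{t\in\mathcal T}\frac{X(t)+mG(t)-y_t}{\sigma(t)}\Big|\le m^{-\gamma'}.$$
Apply (6) with $b=O(m^{\theta-1/3})$. ∎

Let $N_i^{\rm out}$ count only the indices with $|j-i|>\ell$. Define
$$S_i=\{N_i^{\rm out}(t_k)<k\text{ for all }K<k\le m\}\cap\{n_1-3\ell\le N_i^{\rm out}(\lambda)\le n_2\}.$$
Then $S\subseteq S_i$. On $S_i\setminus S$, one of three things happens.

- $K<R\le m^{2/3}$. Then $p_j\le\alpha m^{-1/3}$ for some $j$ with $|j-i|\le\ell$. By (5), the probability of this, averaged over $i$, is $O(\ell m^{-1/3})=o(1)$.
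- $R>m^{2/3}$. Then $0\le\max_{m^{2/3}<k\le m}\{N(t_k)-k\}\le3\ell$.
- $\mathcal E$ fails. Then $N(\lambda)$ is within $3\ell$ of $n_1$ or of $n_2$.

Lemma 3 covers the last two cases, so
$$\frac1m\sum_{i\in\mathcal H_0}\Pr(S_i)\le\pi\Pr(S)+o(1).\tag{7}$$

#### Few rejections

Fix $L\ge1$ and $h\ge K$; the constants $C$ will not depend on them. Let $N_i^{\rm in}$ count only the indices with $|j-i|\le L$, and put
$$R_i=\max\{0\le k\le K:N_i^{\rm in}(t_k)+N_i^{\rm out}(t_k)\ge k\}.$$
We start from
$$E(\mathrm{FDP};S)=\sum_{i\in\mathcal H_0}\sum_{k=1}^K\frac1k\Pr(p_i\le t_k,R=k,S).$$

On $S$ we have $R=R_i$ unless $p_j\le t_K$ for some $j$ with $L<|j-i|\le\ell$. By condition 2 and (5),
$$\sum_{i\in\mathcal H_0}\ \sum_{L<|j-i|\le\ell}\Pr(p_i\le t_K,\ p_j\le t_K)\le C\ell/m+C\sum_{k>L}c_k.$$

Call $i\in\mathcal H_0$ *regular* if $F_j(t_K)\le h/m$ whenever $|j-i|\le L$. By (5), at most $CmL/h$ true nulls are not regular, and each contributes at most $K/m$. Consequently
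$$E(\mathrm{FDP};S)\le\sum_{i\text{ regular}}\sum_{k=1}^K\frac1k\Pr(p_i\le t_k,R_i=k,S_i)+C\sum_{k>L}c_k+\frac{CL}h+o(1).\tag{8}$$

In the $i$th term, make $(U_j)_{|j-i|\le L}$ independent of $(U_j)_{|j-i|>\ell}$, keeping the two laws. The total error is $O\{m\beta(\ell-L)\}=o(1)$. Now condition on the outer variables. They determine $S_i$. Since $i$ is regular, each event $\{R_i\ge k\}$ becomes an event $D(1/m)$ as in lemma 1.

Put $w_1=w$ and $w_2=1-w$. Then $\{p_i\le t_k\}$ is the union over $s$ of $\{U_{i,s}\le w_st_k\}$. For $w_s>0$, write $P_k$ for the probability conditioned further on this last event. The telescoping argument of Benjamini & Yekutieli (2001) gives
$$\sum_{k=1}^K\frac{w_st_k}kP_k(R_i=k)=\frac{w_s\alpha}m\Big[P_1(R_i\ge1)+\sum_{k=2}^K\{P_k(R_i\ge k)-P_{k-1}(R_i\ge k)\}\Big].$$
By lemma 1, the bracket is at most $1+o(1)$, uniformly in $i$ and in the outer variables.

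Sum over $s$ and integrate. The $i$th decoupled term is at most $(\alpha/m)\{1+o(1)\}\Pr(S_i)$. By (7), these terms add up to at most $\pi\alpha\Pr(S)+o(1)$. Letting $m$, then $h$, then $L$ tend to infinity in (8) proves (4), and hence (2). ∎

## Appendix B

### Proof of theorem 2

For (a) and (b) we build the harmonic cluster sizes of Hommel's (1983) example into a stationary process.

Let $\kappa:(0,\infty)\to\{1,2,\dots\}$ be measurable, with $\kappa(y)=1$ for $y\ge1$. Take a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $dy/\{2\kappa(y)\}$ at each site. A point $(j,y)$ has height $y$ and *covers* the sites $j,\dots,j+\kappa(y)-1$. Add an independent Poisson process of intensity $dy/2$ whose points cover only their own site.

Let $Y_i$ be the least height of a point covering $i$. It is standard exponential, so $U_i=1-e^{-Y_i}$ is uniform, and $U_i\le Y_i$. The sequence is stationary. It is associated by the Harris–FKG inequality for Poisson processes.

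Deleting the points that cover both $0$ and $k$ makes $(U_i)_{i\le0}$ and $(U_i)_{i\ge k}$ independent. The expected number of these points is at most $\frac12\operatorname{Leb}\{\kappa>k\}$. Comparing the joint law and both marginal laws with their modified versions gives
$$\beta(k)\le2\operatorname{Leb}\{\kappa>k\}.\tag{9}$$

Because of the second Poisson process, $\Pr(U_0\le t\mid U_j,\ j\ne0)>0$ almost surely. Its mean is $t<1$, so it is not $\{0,1\}$-valued, and condition 4 holds.

Under the complete null, BH rejects whenever some point covers exactly $k$ sites, all in $\{1,\dots,m\}$, and has height at most $\alpha k/m$. If $\Lambda_m$ is the expected number of such points, then $\mathrm{FDR}_m\ge1-e^{-\Lambda_m}$.

**(a)** Let $m_n=n!$ for $n>D$. Put $\kappa=k$ on $(\alpha(k-1)/m_n,\alpha k/m_n]$ for $2\le k\le D$, and $\kappa=1$ elsewhere. The sequence is $(D-1)$-dependent.

On $(0,\alpha/m_n]$ we have $\kappa=1$ outside a set of measure $o(1/m_n)$. So the points with $k=1$ contribute $\alpha+o(1)$ to $\Lambda_{m_n}$. Each $k\in\{2,\dots,D\}$ contributes at least $\alpha/(2k)+o(1)$. This proves (a).

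**(b)** We may assume that $b_k\le k^{-4}$. For $n\ge3$ put $\gamma_n=(\log n)^{-1/2}$ and $J_n=(\gamma_nn/m_n,\gamma_nn^2/m_n]$. Let the integers $m_n$ grow so fast that $J_{n+1}$ lies below $J_n$ and $2n^2/m_n\le\min_{k<n^2}b_k$. Define
$$\kappa(y)=\lceil ym_n/\gamma_n\rceil\text{ on }J_n,\qquad\kappa=n\text{ between }J_{n+1}\text{ and }J_n,\qquad\kappa=1\text{ above }J_3 .$$
If $n\ge3$ is least with $n^2>k$, then $\{\kappa>k\}\subset(0,n^2/m_n]$. So (9) gives $\beta(k)\le b_k$. Once $\gamma_n\le\alpha$,
$$\Lambda_{m_n}\ge\Big(1-\frac{n^2}{m_n}\Big)\frac{\gamma_n}2\sum_{k=n+1}^{n^2}\frac1k\to\infty .$$

It remains to check condition 3. Constraints at a single site are trivial, so suppose that at least two sites are involved.

- Upper-tail constraints at two sites have probability $O(t^2)$, since $\kappa=1$ on $[1,\infty)$.
- An upper-tail and a lower-tail constraint have probability $O(t^2)$, by association.
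- If all constraints concern lower tails, then up to $O(t^2)$ they are met by a single point. Since $\kappa(y)\to\infty$ as $y\to0$, the ratio (1) tends to $\frac12\min_jx_{j,1}$.

**(c)** Concatenate the blocks $(X_j,1-X_j,1-X_j)$, with $X_j$ independent and uniform. Conditions 1–3 hold. Let $m=3n$ and $\tau=t_{2n}=2\alpha/3$.

In block $j$, the first hypothesis is true and has $p$-value $X_j$. The other two are false. The second $p$-value is $\tau$ if $X_j>\tau$, and the third is $\tau$ if $X_j>\alpha/m$; otherwise they equal one. This is a configuration, and $x:=\pi\alpha=\alpha/3$. With $W=\#\{j:X_j\le\alpha/m\}$,
$$N(t_{2n+k})=2n-W+\#\{j:\tau<X_j\le\tau+\alpha k/m\}\qquad(0\le k\le n).$$

If $W=0$, then $R\ge2n$, and $\mathrm{FDP}=x+o_P(1)$ by the Glivenko–Cantelli theorem. If $W\ge1$, then $\mathrm{FDP}=1$ unless $R\ge2n$. By Simes' inequality for the remaining $X_j$, this exception has conditional probability at most $x+o(1)$. Since $\Pr(W=0)\to e^{-x}$,
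$$\liminf_n\mathrm{FDR}_{3n}\ge xe^{-x}+(1-e^{-x})(1-x)=x+(1-e^{-x})(1-2x)>x.\qquad∎$$

## Appendix C

### Proof of theorem 3

In this appendix $N_I(t)=\#\{i\in I:q_i\le t\}$ and
$$Z_I=\max_{0<t\le1}\frac{N_I(t)}{|I|\,t},\qquad Z_n=Z_{[1,n]}.$$
We will prove that, for an absolute constant $C$,
$$\overline{\operatorname{Av}}\Pr(Z_m\ge z)\le z^{-1}+Cz^{-6/5}\qquad(z\ge1).\tag{10}$$
Part (a) is the case $z=1/\alpha$. For (b) we use the linking argument of Su (2018). Since $V(t_R)\le mt_RZ_m=\alpha RZ_m$,
$$\mathrm{FDR}_m\le E\min(1,\alpha Z_m)=\alpha+\alpha\int_1^{1/\alpha}\Pr(Z_m\ge z)\,dz .$$
Then (10) and the reverse Fatou lemma give (b).

The idea for (10) is that an excess of small values in one block shrinks when the block is merged with a typical neighbour. The total shrinkage over all block lengths is bounded by the uniform marginal law.

**Lemma 4**
*Let $I,J$ be disjoint intervals of length $n$. On an extension of the probability space there is a non-negative random function $\tilde N$, independent of $(q_i)_{i\in I}$, with $E\tilde N(t)\le2nt$ and $\Pr(N_J\le\tilde N\text{ everywhere})=1-o(1)$. The error is uniform in $I,J$.*

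*Proof.* Remove the $g=\lfloor n^{1/3}\rfloor$ sites of $J$ nearest to $I$, and apply Berbee's coupling to the rest. The removed sites contribute at most $nt$ for every $t$, unless one of their values is below $g/n$. Let $\tilde N(t)$ be the coupled count plus $nt$. The error is at most $\beta(g)+g^2/n$. ∎

For $c>0$, let $D_I(t)$ be either of the two excesses
$$\text{(i) }\sup_{0\le s\le t}\{N_I(s)-c|I|s\},\qquad\text{(ii) }(N_I(t)-c|I|t)_+ .$$
With $I=[1,n]$ and $J=[n+1,2n]$, put $\Delta_n=D_I+D_J-D_{I\cup J}\ge0$. Let $\tau_n=1/\{n\log(n+2)\}$, so that $\Pr(\min_{i\le n}q_i<\tau_n)\to0$. Define
$$\Gamma_n=\frac1{2n}E\int_{\tau_n}^1\Delta_n(t)\frac{dt}{t^2}.$$

**Lemma 5**
*For either excess, $\overline{\operatorname{Av}}\,\Gamma_n\le\log2$.*

*Proof.* Fix $t$ and let $f_n=ED_{[1,n]}(t)/(nt)\in[0,1]$. By stationarity, $E\Delta_n(t)=2nt(f_n-f_{2n})$.

Adding one site changes $ED_I(t)$ by at most $(1+c)t$, so $|f_n-f_{n-1}|\le(2+c)/n$. Hence
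$$\frac{f_{2n}}n=\frac{f_{2n-1}}{2n-1}+\frac{f_{2n}}{2n}+O(n^{-2}).$$
It follows that, uniformly in $t$ and $M$,
$$\sum_{n_0<n\le M}\frac{f_n-f_{2n}}n\le\sum_{n_0<n\le2n_0}\frac1n+O(1/n_0)\le\log2+O(1/n_0).$$
The summands on the left are non-negative. Integrate against $dt/t$ over $[\tau_M,1]$, which has mass $\{1+o(1)\}\log M$. Divide by $\log M$, let $M\to\infty$, and then let $n_0\to\infty$. ∎

Put $\varphi(y)=\int_1^\infty(y-2u)_+u^{-2}\,du$. This function is non-decreasing and convex, with $\varphi(0)=0$ and $\varphi(y)=y-2-2\log(y/2)$ for $y\ge2$.

**Lemma 6**
*Let $c>0$ and $Y_I=(\min(Z_I,2c)-c)_+$. Then $\overline{\operatorname{Av}}\,E\varphi(Y_{[1,n]})\le\log2$.*

*Proof.* Use excess (i). If $Y_I>0$, let $t_I$ be the least $s>0$ with $N_I(s)\ge(c+Y_I)ns$. It is one of the values $q_i$, $i\in I$. For $t\ge t_I$ we have $D_I(t)\ge Y_Int_I$.

The quantity $N_I(s)-2cns$ is at most $0$ for $s<t_I$, and at most $D_I(t)-cnt_I$ for $t_I\le s\le t$. Both bounds are at most $D_I(t)-Y_Int_I$. Therefore $D_{I\cup J}(t)\le D_I(t)-Y_Int_I+N_J(t)$, and
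$$\Delta_n(t)\ge g_I(t):=(Y_Int_I-N_J(t))_+\,1\{t\ge t_I\}.$$
Put $g_I=0$ if $Y_I=0$, and define $g_J$ symmetrically. If $g_I(t)>0$, then $N_J(t)<N_I(t)$. So $g_I$ and $g_J$ are never positive together, and $\Delta_n\ge g_I+g_J$.

The integral $n^{-1}\int g_I(t)t^{-2}dt$ is at most $c$, also when $N_J$ is replaced by $\tilde N$. At a cost of $o(1)$ in the lower bound, we may therefore make this replacement and ignore the event $t_I<\tau_n$. Given $(q_i)_{i\in I}$, Jensen's inequality bounds the mean of the modified $g_I(t)$ below by $n(Y_It_I-2t)_+$ for $t\ge t_I$. This vanishes for $t>1$, since $Y_It_I\le1$. Its integral against $t^{-2}dt$ over $t\ge t_I$ is $n\varphi(Y_I)$.

The same argument applies to $g_J$. Thus $\Gamma_n\ge E\varphi(Y_I)-o(1)$, and lemma 5 applies. ∎

**Lemma 7**
*For $y\ge32$, let $h_n$ be the supremum, over disjoint intervals $I,J$ of length $n$, of*
$$\Pr\big(\min\{N_I(t),N_J(t)\}\ge ynt\text{ for some }t>0\big).$$
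*Then $\overline{\operatorname{Av}}\,h_n\le192/y^2$.*

*Proof.* Let $\nu(dt)=dt/t$ and
$$A_I=\{t\in[\tau_n,1]:N_I(t)\ge ynt/2\},\qquad e_n=E\min\{\nu(A_I),y\}.$$

First take $I=[1,n]$, $J=[n+1,2n]$ and excess (ii) with $c=y/4$. If $t\in A_I$ and $N_J(t)\le cnt/2$, then $\Delta_n(t)=cnt-N_J(t)\ge cnt/2$. Restrict the integral in $\Gamma_n$ to the initial part of $A_I$ of $\nu$-measure $\min\{\nu(A_I),y\}$. By Markov's inequality, $\Pr\{\tilde N(t)>cnt/2\}\le16/y\le1/2$. Lemma 4 then gives $\Gamma_n\ge ye_n/32-o(1)$. By lemma 5, $\overline{\operatorname{Av}}\,e_n\le32/y$.

Now let $I,J$ be any disjoint intervals of length $n$. A point $t$ as in the lemma satisfies $t\le1/y$, and also $t\ge\tau_n$ outside an event of probability $o(1)$. Then $[t,2t]\subset A_I$, and $N_J(s)\ge yns/2$ on $[t,2t]$, a set of $\nu$-measure $\log2$. On the other hand, $\Pr\{\tilde N(s)\ge yns/2\}\le4/y$ for every $s$. Lemma 4 and Markov's inequality, given $(q_i)_{i\in I}$, yield
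$$h_n\le E\min\Big\{1,\frac{4\nu(A_I)}{y\log2}\Big\}+o(1)\le\frac{6e_n}y+o(1).\qquad∎$$

We now prove (10). It suffices to treat large $z$. Put $r=\lfloor z^{1/5}\rfloor$ and $y=z/(4r)\ge32$.

For $B\in\{r+2,\dots,2r+1\}$, cover $[1,m]$ with $B$ consecutive intervals of length $n=\lceil m/B\rceil$. For large $m$ we have $m\ge(B-\frac12)n$. If $Z_m\ge z$, then at some $t$ the counts of these intervals add up to at least $(B-\frac12)znt$. Either two of the counts are at least $ynt$, or the largest is at least $(B-1)znt$, because $(B-1)y\le z/2$. Hence
$$B^{-1}\Pr(Z_m\ge z)\le\Pr\{Z_n\ge(B-1)z\}+Bh_n .$$

Replacing a bounded sequence $x_m$ by $x_{\lceil m/B\rceil}$ changes $\sum_{m\le M}x_m/m$ by $O(1)$. So, summing over $B$ and using lemma 7,
$$\Big(\sum_B\frac1B\Big)\overline{\operatorname{Av}}\Pr(Z_m\ge z)\le\overline{\operatorname{Av}}\sum_{b=r+1}^{2r}\Pr(Z_m\ge bz)+\frac{Cr^4}{z^2}.$$

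Take $c=rz$ in lemma 6. Then $Y_{[1,m]}\ge z\sum_{b=r+1}^{2r}1\{Z_m\ge bz\}$. Convexity gives $\varphi(jz)\ge j\varphi(z)$ for integers $j\ge0$. So the first term on the right is at most $\log2/\varphi(z)$.

Finally, $\sum_B1/B=\log2+O(1/r)$, $\varphi(z)=z-O(\log z)$ and $r^4/z^2\le z^{-6/5}$. This proves (10). ∎

## Appendix D

### Proof of proposition 1

**(b)** Conditions 1 and 2 follow from the finite range of dependence, and condition 4 from the positive density of a block. Within a block, the limits (1) exist by asymptotic independence in the normal case, and by multivariate regular variation in the Student case. Constraints in two different blocks have probability $O(t^2)$. Periodicity gives the uniformity in $i$.

**(a)** Write $\varepsilon_i=\sum_{j\ge0}b_je_{i-j}$, where $b_0=1$ and the $b_j$ decay geometrically. The process is geometrically $\beta$-mixing (Pham & Tran, 1985), which gives condition 1. Its finite-dimensional laws are non-singular normal or regularly varying (Kulik & Soulier, 2020), which gives condition 3.

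For condition 4, add a constant $h$ to $\varepsilon_0$ alone. By invertibility, this translates the innovations by a square-summable sequence. Their density is positive and has finite Fisher information, so the translated law is equivalent to the original one (Shepp, 1965). If a rejection event $\{\varepsilon_0\in A\}$ of probability $t\in(0,1)$ were determined by the other $\varepsilon_j$, we would get $\Pr(\varepsilon_0+h\in A)=t$ for all $h$. This is impossible, because $A$ contains a half-line.

In the normal case, condition 2 follows from Gebelein's inequality, with $c_k=|\operatorname{corr}(\varepsilon_0,\varepsilon_k)|$.

For Student innovations with $d$ degrees of freedom, a union bound with weights proportional to $|b_j|^{d/(1+d)}$ gives, for any index set $J$,
$$\Pr\Big(\Big|\sum_{j\in J}b_je_{k-j}\Big|>z\Big)\le Cz^{-d}\Big(\sum_{j\in J}|b_j|^{d/(1+d)}\Big)^{1+d}.\tag{11}$$
Let $A,B$ be tail sets and $\tau=|A|+|B|>0$. The covariance of $1\{U_0\in A\}$ and $1\{U_k\in B\}$ is at most $\beta(k)$, which suffices if $\tau>1/4$.

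Otherwise define $z$ by $\Pr(|\varepsilon_0|>z)=2\tau$. Then $z$ is bounded away from zero, and $2\tau\ge\frac12\Pr(|e_0|>z)$ by symmetry. So $z^{-d}\le C\tau$. Almost surely, the two events imply $|\varepsilon_0|>z$ and $|\varepsilon_k|>z$.

Split $\varepsilon_k$ into the terms with $j<k$, which are independent of $\varepsilon_0$, and the rest. By (11), the joint probability is at most $C\tau^2+C\rho^k\tau$ for some $\rho<1$. The covariance is therefore at most
$$C\rho^k\tau+\min\{C\tau^2,\beta(k)\}\le C'\{\rho^k+\beta(k)^{1/2}\}\tau,$$
which is condition 2. ∎
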